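# Cycles in the Lane Network Determine the Cost of Learning to Bid in Logistic Truckload Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freight broker quotes one price to a shipper and a carrier, earns in proportion to that price if both accept, and must learn how each side responds. We study logistic responses with unknown additive origin and destination effects and one unknown price coefficient per side. Bids are continuous, optimal bids are interior, and loads arrive independently on a fixed network of lanes. We determine the order of the Bayes-optimal regret over $N$ loads for every network. The prior density is assumed to be bounded above and below on a compact convex set whose interior contains a market with identical lanes. Exactly five orders occur: $N^{1/2}$, $N^{1/4}$, $\log^3N$, $\log^2N$ and $\log N$. The cycles of the network decide which one applies. Under the same assumptions, confounding beliefs are absent at almost every parameter if and only if the network has at least three independent cycles. In that case the knowledge gradient policy with bootstrap aggregation, a fixed exploration weight and refits at doubling times has regret $O(\log N)$ at almost every parameter. The same holds when the exploration weight is zero.

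## 1. Introduction

A truckload broker learns about shippers and carriers by quoting prices and seeing which are accepted. A quote that departs from the current best estimate is an experiment, and it costs revenue. Wang, Nascimento and Powell (2018) modeled this problem using two logistic response curves with hundreds of origin and destination effects. They proposed a knowledge gradient (KG) policy that maintains a few candidate models and refreshes them by bootstrapping.

They also observed that simply estimating the model and optimizing against it performed reasonably well, and suggested that variation among loads supplies some exploration. This raises two questions. How much revenue must be lost to learning on a given network? And on which networks can the broker do without experiments?

### 1.1. The Cost of Learning over a Lane Network

Suppose that the price on every lane is an origin charge plus a destination charge. Then no amount of data at those prices separates price sensitivity from regional effects. If the network is a forest, every price list has this additive form.

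Now suppose that two origins both ship to the same two destinations. These four lanes form a cycle, and an additive list must satisfy $p_{11}-p_{12}+p_{22}-p_{21}=0$. Optimal bids depend nonlinearly on regional effects, so they usually violate this equation. The violation reveals price sensitivity at no cost.

The expensive markets are therefore those in which optimal bids are nearly additive around every cycle. Expected revenue depends on how likely such markets are under the prior. Our main task is to compute the order of this probability for every network.

### 1.2. Bidding without Experimentation

A broker who does not experiment faces a second difficulty. A wrong model may recommend additive prices and predict the responses to them perfectly. Such a belief is called *confounding*. It has two free quantities, the believed price coefficients of the two sides, and it must satisfy one equation per independent cycle. This count suggests that three cycles should exclude it. The equations share their regional effects and can degenerate, so the count is not a proof. We show that it nevertheless gives the correct threshold on every network.

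### 1.3. Our Contribution

We work with independent arrivals, continuous bids, interior optimal bids, additive regional effects and one price coefficient per side. The parameter set is compact and convex, and its interior contains a market with identical lanes. Constants may depend on the network.

1) For every prior with density bounded above and below, we find the order of the Bayes-optimal regret on every network (Theorem 1). With zero, one, two, and at least three independent cycles, it is $N^{1/2}$, $N^{1/4}$, $\log^2N$ and $\log N$, respectively. There is one exceptional family. If the lanes lying on cycles form the complete bipartite graph $K_{2,j}$, the order is $\log^3N$ for $j=3$ and $\log^2N$ for $j\ge4$. A single policy attains all these rates without knowing the prior or the horizon.

2) We prove that confounding beliefs are absent at almost every parameter if and only if there are at least three independent cycles (Theorem 2).

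3) On such networks, we prove $O(\log N)$ regret at almost every parameter for KG with bootstrap aggregation, refitted at doubling times, with any fixed number of candidates and any fixed exploration weight (Theorem 3). The true model need not be a candidate. The result includes estimate-and-optimize bidding on the same schedule.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats the cost of learning, and Section 5 treats confounding beliefs and KG. Longer proofs are in the appendices.

## 2. Literature Review

### 2.1. Revenue Management

With unknown price sensitivity, regret of order $\sqrt N$ is unavoidable in the worst case. This holds without contexts (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014) and with them (Javanmard and Nazerzadeh 2019, Ban and Keskin 2021, Xu and Wang 2024, Zhao et al. 2024). Logarithmic regret is possible when price sensitivity is known (Javanmard and Nazerzadeh 2019, Xu and Wang 2021). Worst-case bounds do not measure how common the hard instances are, which is what determines Bayesian regret.

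Bu et al. (2022) found an inverse-square law for pricing with offline data, in the distance between historical and optimal prices. Our Proposition 1 is a law of the same kind, and we use it as a reduction. Its proof adapts the shrinking price dispersion of den Boer and Zwart (2014) and the van Trees argument of Keskin and Zeevi (2014).

### 2.2. Multi-armed Bandits and Greedy Learning

Greedy policies can succeed when contexts are sufficiently diverse (Qiang and Bayati 2016, Kannan et al. 2018, Bastani et al. 2021). Chai et al. (2026) prove this for semiparametric pricing when the utility index has a suitable density. Our contexts are finitely many indicator vectors, and we ask exactly which collections suffice.

Slivkins et al. (2025) show that greedy learning in finite structured bandits succeeds precisely when there is no "decoy" model. They also give a version with a margin for infinite model classes and finite action sets. Theorem 3 follows this principle, while Theorem 2 determines when its hypothesis holds. Lai (1987) showed that averaging over nearly tied arms produces Bayesian regret of order $\log^2N$. Our intermediate rates also arise from averaging near a degenerate set.

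### 2.3. Truckload Brokerage

The closest work is Wang et al. (2018), from which we take the bidding model and the KG policy. They adapt the confounding beliefs of Harrison et al. (2012) to two-sided responses. Their consistency theorem assumes that the truth is one of finitely many fixed candidates. It gives no rate and does not cover resampling. We know of no earlier classification of regret or confounding by the cycles of a network.

Three ideas come from other fields. Sontag (2002) proves generic identifiability by counting dimensions. Watanabe (2009) derives Bayesian asymptotics from volumes of sublevel sets. Bounding an integral over the cycles of a graph by counting edges in subgraphs is the power counting of Weinberg (1960).

## 3. Model of Dynamic Bidding

### 3.1. The Contextual Model with Regional Effects

A *lane network* is a finite simple bipartite graph whose edge set $E$ joins origins to destinations. A region that plays both roles gives two vertices. For $S\subseteq E$, the *cycle rank* $c(S)$ is the number of lanes minus the number of vertices plus the number of components. Write $c=c(E)$. The *core* is the subgraph formed by the lanes that lie on cycles.

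Let $U\subseteq\mathbb R^E$ be the space of *additive* vectors, whose entry on lane $(i,j)$ has the form $u_i+v_j$. Its orthogonal complement $Z$ consists of the vectors that sum to zero over the lanes at each vertex. The space $Z$ has dimension $c$ and is spanned by vectors that alternate between $1$ and $-1$ around a cycle. Let $\Pi$ be the orthogonal projection onto $Z$. The Euclidean norm is $|\cdot|$.

Loads arrive independently, on lane $e$ with probability $\pi_e>0$. The unknown parameter is $\theta=(\alpha,\beta,a,b)$, where $\alpha,\beta\in U$ and $a,b>0$. Put $\sigma(x)=1/(1+e^{-x})$. At bid $p$, the carrier accepts with probability $\sigma(\alpha_e+ap)$. Independently, the shipper accepts with probability $\sigma(\beta_e-bp)$. Both answers are observed, and expected revenue is
$$r_e(p;\theta)=p\,\sigma(\alpha_e+ap)\,\sigma(\beta_e-bp).$$
This function is strictly log-concave and has a unique maximizer $p_e^*(\theta)>0$.

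**Assumption 1.** The parameter lies in a known compact convex set $\Theta\subset U^2\times(0,\infty)^2$ with nonempty interior. Bids lie in a compact interval $\mathcal P\subset(0,\infty)$ whose interior contains $p_e^*(\theta)$ for all $e$ and all $\theta\in\Theta$.

**Assumption 2.** The interior of $\Theta$ contains a *homogeneous* market, in which $(\alpha_e,\beta_e)$ is the same on all lanes.

Assumption 1 is in force throughout. Assumption 2 holds, for example, if all origin effects range over one box, all destination effects over another, and $(a,b)$ over a third. It is needed only for lower bounds and for the existence of confounding beliefs.

Before load $n$ arrives, a policy chooses a list $p^n\in\mathcal P^E$, using the past and possibly randomization. It bids the entry for the arriving lane $e_n$. Its regret is
$$R_N(\theta)=\mathbb E_\theta\sum_{n=1}^N\big[r_{e_n}(p^*_{e_n}(\theta);\theta)-r_{e_n}(p^n_{e_n};\theta)\big].$$
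Maximizing expected revenue under a prior $\mu$ is the same as minimizing $\int R_N\,d\mu$. The infimum over policies is the *Bayes-optimal regret* $\mathcal R_N^*$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the network, $\pi$, $\Theta$, $\mathcal P$ and the prior. Since $(\log r_e)''\le-1/p^2$, compactness gives
$$r_e(p_e^*(\theta);\theta)-r_e(p;\theta)\asymp(p-p_e^*(\theta))^2. \tag{1}$$

### 3.2. Optimal Bids and the Information They Carry

Fix the true slopes $(a,b)$ and write $z_e=(\alpha_e,\beta_e)$. For $z\in\mathbb R^2$ and believed slopes $\gamma=(\hat a,\hat b)\in(0,\infty)^2$, let $P(z;\gamma)$ be the root $p>0$ of
$$\frac1p+\hat a s-\hat b t=0,\qquad s=\frac1{1+e^x},\quad t=\frac1{1+e^y},\quad (x,y)=z+p\,(a,-b). \tag{2}$$
The left side has a negative derivative in $p$ and decreases from $+\infty$ to $-\hat b$. Hence $P$ is well defined and analytic in all its parameters. When $\gamma=(a,b)$, equation (2) is the first-order condition for revenue. Thus $p_e^*(\theta)=\psi(z_e)$, where $\psi=P(\cdot\,;(a,b))$. Define
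$$\kappa(\theta)=|\Pi p^*(\theta)|.$$
This is the distance from the optimal list to the additive lists. It is Lipschitz on $\Theta$.

The next two lemmas are proved in Appendix A.

**Lemma 1 (Geometry of the Optimal Bid).**

(i) *For each $\gamma$, the map $z\mapsto\nabla_zP(z;\gamma)$ takes each value at most three times.*

(ii) *The map $z\mapsto(x,y)=z+\psi(z)(a,-b)$ is a local diffeomorphism. The Hessian $\nabla^2\psi$ is never zero. Its determinant is a positive analytic function times $b(e^x-1)-a(e^y-1)$.*

**Lemma 2 (A Regular Additive Optimum).** *Suppose that Assumption 2 holds and $c\in\{1,2\}$. There is an interior point $\theta_0$ of $\Theta$ with $\kappa(\theta_0)=0$ at which the derivative of $\gamma\mapsto\Pi(P(z_e;\gamma))_{e\in E}$, taken at $\gamma=(a,b)$, maps onto $Z$. The derivative of $\theta\mapsto\Pi p^*(\theta)$ at $\theta_0$ also maps onto $Z$.*

To measure information, for a parameter difference $\Delta$ define
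$$Q_{e,p}(\Delta)=(\Delta\alpha_e+p\,\Delta a)^2+(\Delta\beta_e-p\,\Delta b)^2.$$
For a list $p$, put $Q_p=\sum_eQ_{e,p_e}$. We identify quadratic forms with their matrices.

**Lemma 3 (Information in the Bids).**

(i) *Let $p^1,\dots,p^n\in\mathcal P^E$, let $w$ be the projection of their average onto $U$, and let $J=\sum_m|p^m-w|^2$. Then*
$$\sum_mQ_{p^m}(\Delta)=nQ_w(\Delta)+J\big((\Delta a)^2+(\Delta b)^2\big)\gtrsim J|\Delta|^2.$$

(ii) *Let $\hat\theta$ maximize over $\Theta$ a log-likelihood in which load $m$ has weight $\omega_m\ge0$. Let $g$ be the gradient of that log-likelihood at $\theta\in\Theta$. Then*
$$\sum_m\omega_mQ_{e_m,p^m_{e_m}}(\hat\theta-\theta)\lesssim\langle g,\hat\theta-\theta\rangle.$$

*Proof.* In (i), the cross terms vanish because $\sum_m(p^m-w)$ is orthogonal to $U$. The inequality holds because $w$ is bounded and $J\lesssim n$. For (ii), expand the log-likelihood around $\theta$. The logistic loss is strongly convex on bounded intervals, and the log-likelihood at $\hat\theta$ is at least its value at $\theta$. ∎

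## 4. The Cost of Learning

### 4.1. A Policy That Experiments near Additive Prices

Lemma 3 suggests experimenting only when the estimated optimal list is almost additive. Let $d_0>0$ be the smallest distance from an optimal bid to an endpoint of $\mathcal P$.

**Algorithm 1.** Start from any $\hat\theta_0\in\Theta$. Epoch $j=0,1,\dots$ contains $n=2^j$ loads and runs as follows.

1. If $\kappa(\hat\theta_j)>n^{-1/4}$, bid $p_e^*(\hat\theta_j)$ on lane $e$.
2. Otherwise, bid $p_e^*(\hat\theta_j)\pm d_0n^{-1/4}$, with an independent fair sign for each load.
3. Let $\hat\theta_{j+1}$ maximize over $\Theta$ the likelihood of this epoch's data.

**Proposition 1 (Reduction to Additivity).** *Let*
$$\Psi_N(\kappa)=\sum_{n=1}^N\frac1{\sqrt n+n\kappa^2}.$$
*Algorithm 1 has $R_N(\theta)\lesssim\Psi_N(\kappa(\theta))$ uniformly on $\Theta$. Every policy satisfies $\int_\Theta R_N(\theta)\,d\theta\gtrsim\int_\Theta\Psi_N(\kappa(\theta))\,d\theta$.*

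The proof is in Appendix B.

### 4.2. Classification of Lane Networks

It remains to estimate
$$\mathcal V(\varepsilon)=\operatorname{vol}\{\theta\in\Theta:\kappa(\theta)\le\varepsilon\}.$$
If the $c$ cycle equations were independent, this volume would have order $\varepsilon^c$. However, all of them have zero derivative at a homogeneous market. Moreover, on $K_{2,j}$ all $j-1$ equations hold as soon as the two hubs have equal effects, which is only two conditions. The following result accounts for all such degeneracies.

**Proposition 2 (Volume of Nearly Additive Markets).** *Under Assumption 2, as $\varepsilon\to0$, the volume $\mathcal V(\varepsilon)$ has the order in the second column of Table 1. The upper bounds do not require Assumption 2.*

**Table 1. The five regimes.**

| Network | $\mathcal V(\varepsilon)$ | $\mathcal R_N^*$ |
|---|---|---|
| $c=0$ | $1$ | $N^{1/2}$ |
| $c=1$ | $\varepsilon$ | $N^{1/4}$ |
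| Core $K_{2,3}$ | $\varepsilon^2\log(1/\varepsilon)$ | $\log^3N$ |
| Any other network with $c=2$, or core $K_{2,j}$ with $j\ge4$ | $\varepsilon^2$ | $\log^2N$ |
| Every remaining network | $O(\varepsilon^{2+\zeta})$ for some $\zeta>0$ | $\log N$ |

The proof, in Appendix C, bounds the volume by a Fourier integral over the cycle space, with one factor per lane. Lemma 1 controls each factor, and a matroid packing theorem controls their product.

**Theorem 1 (Five Regimes).** *Suppose that Assumptions 1 and 2 hold and that the prior has a density on $\Theta$ bounded above and away from zero. Then, as $N\to\infty$, the Bayes-optimal regret has the order in the last column of Table 1. Algorithm 1 attains this order.*

*Proof.* By Proposition 1, both $\mathcal R_N^*$ and the Bayesian regret of Algorithm 1 have order
$$\sum_{n=1}^N\frac1n\int_\Theta\frac{d\theta}{n^{-1/2}+\kappa(\theta)^2}.$$
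Since $\mathcal V$ is nondecreasing,
$$\int_\Theta\frac{d\theta}{\varepsilon^2+\kappa^2}=\int_0^\infty\frac{2u\,\mathcal V(u)}{(\varepsilon^2+u^2)^2}\,du\asymp\int_\varepsilon^\infty\frac{\mathcal V(u)}{u^3}\,du.$$
Set $\varepsilon=n^{-1/4}$ and apply Proposition 2. In the five cases, the last integral has order $n^{1/2}$, $n^{1/4}$, $\log^2n$, $\log n$ and $1$. Dividing by $n$ and summing proves the theorem. ∎

## 5. Confounding Beliefs and the Knowledge Gradient

### 5.1. The Threshold of Three Cycles

**Definition 1 (Confounding Belief).** A distribution on $\Theta$, other than the point mass at $\theta$, is *confounding for $\theta$* if there is a list $p\in\mathcal P^E$ with two properties. Each $p_e$ maximizes expected revenue on lane $e$ under the distribution, and $Q_p(\hat\theta-\theta)=0$ for every $\hat\theta$ in its support.

The second property says that every model under consideration predicts the true response probabilities at these bids. Bayesian updating then leaves the belief unchanged.

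**Theorem 2 (Three Cycles).** *Suppose that Assumption 1 holds.*

(a) *If $c\ge3$, then almost every $\theta\in\Theta$ has $\kappa(\theta)>0$ and has no confounding belief.*

(b) *If $c\le2$ and Assumption 2 holds, then every $\theta$ in some nonempty open subset of $\Theta$ has a confounding belief. This belief can be taken to be a point mass at a model $\hat\theta$ with $p^*(\hat\theta)\ne p^*(\theta)$.*

We use the fact that sets definable from polynomials and the exponential function form an o-minimal structure (Wilkie 1996). The following consequences are standard (van den Dries 1998). A definable map does not increase dimension, and the dimension of its domain is at most that of its image plus the largest fiber dimension. A definable subset of $\mathbb R^k$ has dimension below $k$ exactly when its interior is empty, and it is then null. A definable family of subsets of $\mathbb R$ has a uniformly bounded number of components.

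*Proof of (a).* Suppose that $\kappa(\theta)=0$ or that $\theta$ has a confounding belief. We first show that
$$\Pi\big(P(z_e;\gamma)\big)_{e\in E}=0\quad\text{for some }\gamma\in(0,\infty)^2. \tag{3}$$
If $\kappa(\theta)=0$, take $\gamma=(a,b)$. Otherwise let $p$ be the list in Definition 1. Some $\hat\theta\ne\theta$ has $Q_p(\hat\theta-\theta)=0$, so Lemma 3(i) with $n=1$ gives $p\in U$. Each $p_e$ is interior, because all revenue curves are unimodal with interior maximizers. All models in the support have the true values of $s$ and $t$ at $p_e$. The first-order condition is therefore (2), with $\gamma$ equal to the mean slopes under the belief. This proves (3).

An additive list remains additive when lanes are deleted, and restriction maps $U$ onto the additive vectors of the smaller network. We may therefore assume that $c=3$. Fix $(a,b)$. By Fubini's theorem, it suffices to show that (3) holds only for a null set of $(\alpha,\beta)\in U^2$.

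Consider first the solutions at which the derivative of (3) in $(\alpha,\beta)$ has rank three. They form a manifold of dimension $2\dim U+2-3$, whose projection to $U^2$ is null.

At any other solution, some nonzero $\lambda\in Z$ annihilates this derivative. Varying the effects at one vertex $v$ gives
$$\sum_{e\ni v}\lambda_e\nabla_zP(z_e;\gamma)=0,\qquad\text{while}\qquad\sum_{e\ni v}\lambda_e=0.$$
If exactly two lanes $e,e'$ in the support of $\lambda$ meet $v$, it follows that
$$\nabla_zP(z_e;\gamma)=\nabla_zP(z_{e'};\gamma). \tag{4}$$

There are at least two such vertices. To see this, take a component of the support, of cycle rank $k\in\{1,2,3\}$. Its degrees are at least two and satisfy $\sum_v(\deg v-2)=2k-2$. Being simple and bipartite, it has at least $k+3$ vertices. Hence at least $5-k\ge2$ of them have degree two.

Choose two of these vertices, and let $F$ be the set of support lanes that meet them. There are finitely many choices, and each falls into one of two cases.

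*Case 1: $F$ is a forest.* Then $(z_e)_{e\in F}$ ranges freely over $\mathbb R^{2|F|}$. By (4) and Lemma 1(i), two of these vectors are determined up to finitely many choices by the others and $\gamma$. The exceptional values have dimension at most $2(|F|-2)+2<2|F|$.

*Case 2: $F$ is a four-cycle.* Its values are $(z,z+h,z',z'+h)$, which range over a six-dimensional space. Equation (4) says that both $z$ and $z'$ are zeros of
$$\nabla_zP(\cdot+h;\gamma)-\nabla_zP(\cdot\,;\gamma).$$
Discard the null set $h=0$. By Lemma 1(i), the four coordinates $(\gamma,z)$ determine $h$ up to finitely many choices. The same lemma shows that $\nabla_zP$ is not periodic. The displayed analytic map is therefore not identically zero, so $z'$ lies in a set of dimension at most one. The exceptional values have dimension at most five.

In both cases the restriction of $(\alpha,\beta)$ to $F$ lies in a null set, which proves (a).

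*Proof of (b).* Suppose that (3) holds, and call the resulting additive list $p$. The model
$$\hat\theta=\big(\alpha+(a-\hat a)p,\ \beta+(\hat b-b)p,\ \hat a,\ \hat b\big)$$
satisfies $Q_p(\hat\theta-\theta)=0$ and $p^*(\hat\theta)=p$. It lies in $\Theta$ if $\theta$ is interior and $\gamma$ is close enough to $(a,b)$.

If $c=0$, every $\gamma$ satisfies (3), and a small change in $\hat a$ changes $p$. If $c\in\{1,2\}$, apply the implicit function theorem at the point $\theta_0$ of Lemma 2. For every nearby $\theta$, it gives a solution $\gamma$ of (3) close to $(a,b)$. The nearby parameters with $\kappa(\theta)>0$ form a nonempty open set, again by Lemma 2. For these parameters $p^*(\theta)\notin U$, so $p\ne p^*(\theta)$. ∎

### 5.2. Knowledge Gradient with Bootstrap Aggregation

Given candidates $\theta_1,\dots,\theta_K\in\Theta$ with probabilities $q_k$, let $\bar r_e(p)=\sum_kq_kr_e(p;\theta_k)$. The knowledge gradient is
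$$\nu_e(p)=\sum_Y\max_{p'\in\mathcal P}\sum_kq_k\,\mathbb P_{\theta_k}(Y\mid e,p)\,r_e(p';\theta_k)-\max_{p'\in\mathcal P}\bar r_e(p'),$$
where $Y$ ranges over the four pairs of answers. A *KG list* maximizes $\bar r_e+\tau\nu_e$ over $\mathcal P$ on each lane, for a fixed $\tau\ge0$.

A *refitted KG policy* replaces its candidates after loads $n_0,2n_0,4n_0,\dots$. Each new candidate maximizes over $\Theta$ the likelihood of either all past data or a bootstrap sample of the same size. Between refits, the policy uses KG lists. Its probabilities $q_k$ may depend arbitrarily on the past and on randomization, but not on the arriving lane.

Likelihood weights and bootstrap samples give the algorithm of Wang et al. (2018), with continuous bids, fixed $\tau$ and fits restricted to $\Theta$. Taking $\tau=0$ gives pure exploitation. Taking $K=1$ without resampling gives estimate-and-optimize bidding.

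If past bids stay near one additive list, the candidates learn the true responses at that list. In the absence of confounding, they must then recommend a different list, which reveals the slopes. Appendix D makes this argument precise.

**Theorem 3 (Logarithmic Regret).** *Suppose that Assumption 1 holds, $\kappa(\theta)>0$, and $\theta$ has no confounding belief. Every refitted KG policy has $R_N(\theta)=O(\log N)$, with a constant that may also depend on $\theta$, $K$, $\tau$ and $n_0$. If $c\ge3$, this conclusion holds for almost every $\theta\in\Theta$.*

## 6. Conclusion

In the logistic model with regional effects, and for the priors considered here, the cycles of the lane network determine the order of the revenue lost to learning. One cycle reduces it from $N^{1/2}$ to $N^{1/4}$, and a second makes it polylogarithmic. A third removes confounding beliefs at almost every parameter, so that a broker who never experiments has logarithmic regret there.

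The network in Wang et al. (2018) has 3,013 lanes, 619 origins and 720 destinations. Its cycle rank is at least 1,675, which places it in the last row of Table 1. This is consistent with their observation about estimate-and-optimize bidding. Their fitted model also pools rare regions and includes further covariates, which our theorems do not cover.

Our results are asymptotic, and experimentation may still help over short horizons. For $c\le2$ we prove that confounding beliefs exist, but we do not claim that a particular refitting policy converges to one.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

(i) Put $A=p^2s(1-s)$ and $B=p^2t(1-t)$. Differentiating (2) gives
$$\nabla_zP=\frac{(-\hat aA,\ \hat bB)}{1+a\hat aA+b\hat bB}. \tag{5}$$
The denominator is the reciprocal of $1+(a,-b)\cdot\nabla_zP$. Hence the gradient determines $A$ and $B$.

Put $u=ps$ and $v=pt$. Then $\hat bv=1+\hat au$ and $p=u+A/u=v+B/v$. Thus
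$$(u^2+A)v-(v^2+B)u=0.$$
After substitution for $v$, this is a polynomial in $u$ of degree at most three, with constant term $A/\hat b\ne0$. A root determines $p$, $s$ and $t$, and therefore $z$.

(ii) Let $\omega=(a,-b)$ and $\phi(x,y)=1/D$, where $D=bt-as$. Then $\psi(z)=\phi(z+\omega\psi(z))$. Also,
$$\Lambda:=1-\omega\cdot\nabla\phi=1+a^2A+b^2B>0.$$
The Jacobian $M=I+\omega\nabla\psi^{\top}$ of $z\mapsto(x,y)$ has determinant $1/\Lambda$. Differentiating twice gives $\nabla^2\psi=\Lambda^{-1}M^{\top}(\nabla^2\phi)M$.

Write $S=s(1-s)$ and $T=t(1-t)$. Then $D_{xy}=0$ and
$$D_x=aS,\quad D_y=-bT,\quad D_{xx}=-aS(1-2s),\quad D_{yy}=bT(1-2t).$$
Consequently $\phi_{xy}=2D_xD_y/D^3\ne0$, and
$$\begin{aligned}
\det\nabla^2\phi&=D^{-5}\big(DD_{xx}D_{yy}-2D_x^2D_{yy}-2D_y^2D_{xx}\big)\\
&=D^{-5}abST\big[bt(1-2s)-as(1-2t)\big]\\
&=D^{-5}abST\,st\,\big[b(e^x-1)-a(e^y-1)\big].\qquad∎
\end{aligned}$$

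### A.2. Proof of Lemma 2

Fix the slopes and the common lane value $\bar z$ of an interior homogeneous market. Let $f(z)\in\mathbb R^2$ be the gradient of $P(z;\gamma)$ in $\gamma$ at $\gamma=(a,b)$. For any function $\varphi$, write $\delta_h\varphi(z)=\varphi(z+h)-\varphi(z)$.

*Step 1: three points.* We find $z^0,z^1,z^2$ arbitrarily close to $\bar z$, and an arbitrarily small $h$, such that
$$\text{the three numbers }\delta_h\psi(z^k)\text{ are equal, and the three points }\delta_hf(z^k)\text{ are not collinear.} \tag{6}$$

Use $(x,y)$ as local coordinates, and put $X=e^x$ and $W=1+e^y$. The derivative in $p$ of the left side of (2) equals
$$-(a^2s+b^2t-2abst)=-stL,\qquad L=a^2W+b^2(1+X)-2ab.$$
Hence
$$f=\frac{(W,\,-1-X)}{L},\qquad\partial_xf=-\frac{X}{L^2}\big(b^2W,\ a^2W-2ab\big).$$

Let $A_0$ be the value of $A$ at $\bar z$. Since $A=XW^2/(b(1+X)-aW)^2$, the level curve $A=A_0$ is
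$$W=\frac{b(1+X)}{a+\sqrt{X/A_0}}.$$
Along this curve, $L^2$, $XW$ and $X$ are rational functions of $\sqrt X$. At $\sqrt X=-a\sqrt{A_0}$ they have a double pole, a simple pole and no pole, respectively. They are therefore linearly independent. It follows that $\partial_xf$ maps no arc of the curve into a line. Choose three points of the curve near $\bar z$ whose images are not collinear.

Since $z=(x,y)-\omega\phi(x,y)$, the vector $\partial z/\partial x$ equals the constant $v=(1+a^2A_0,-abA_0)$ on the curve. Thus $\partial_vf=\partial_xf$ there. By (5),
$$\partial_v\psi+aA_0=\frac{a(A_0-A)}{1+a^2A+b^2B}.$$
This expression changes sign across the curve, because $A$ is strictly increasing in $y$.

As $\rho\to0$, the quotients $\rho^{-1}\delta_{\rho v}\psi$ and $\rho^{-1}\delta_{\rho v}f$ converge locally uniformly to $\partial_v\psi$ and $\partial_vf$. By the intermediate value theorem, the three chosen points can be moved by $o(1)$ so that $\delta_{\rho v}\psi=-\rho aA_0$ at each. For small $\rho$, this proves (6) with $h=\rho v$.

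*Step 2: placing the points on the network.* Choose lanes $e_k=(i_k,j_k)$, $1\le k\le c$, whose deletion leaves a forest, as follows.

- If $c=1$, take any lane of the cycle.
- If $c=2$ and the core has a vertex of degree at least three, take two suitable lanes at that vertex. By symmetry between origins and destinations, assume that it is an origin.
- Otherwise the core is two disjoint cycles, joined directly by at most one lane. Take one lane from each cycle that does not touch this joining lane.

In all cases the $j_k$ are distinct, and the $e_k$ are the only lanes from $\{i_k\}$ to $\{j_k\}$. Define $\theta_0$ by
$$z_{(i,j)}=z^0+h\,\mathbf 1\{i\in\{i_1,\dots,i_c\}\}+\sum_{k=1}^c(z^k-z^0)\mathbf 1\{j=j_k\}.$$
This point is interior to $\Theta$. For any function $\varphi$,
$$\Pi(\varphi(z_e))_{e\in E}=\sum_{k=1}^c\big[\delta_h\varphi(z^k)-\delta_h\varphi(z^0)\big]\,\Pi\mathbf 1_{e_k}.$$
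The vectors $\Pi\mathbf 1_{e_k}$ form a basis of $Z$. Applying this identity to $\psi$ and to the components of $f$, and using (6), proves the first assertion.

Finally, $p=p^*(\theta_0)$ lies in $U$. Moving $\theta$ in the direction $(-p,0,1,0)$ or $(0,p,0,1)$ leaves $s$ and $t$ unchanged at the bids $p$. By (2), the corresponding derivatives of $p_e^*$ are the two components of $f(z_e)$. This proves the second assertion. ∎

## Appendix B. Proof of Proposition 1

### B.1. Upper Bound

Condition on the history before epoch $j$, and put $n=2^j$. The observations in this epoch are then independent and identically distributed. Let $Q_m$ be the form $Q_{e,p}$ of observation $m$, and let $V=\mathbb E\sum_mQ_m$. Applying Lemma 3(i) to the one or two lists used in the epoch gives
$$V(\Delta)\gtrsim J|\Delta|^2,\qquad J=n\kappa(\hat\theta_j)^2+\sqrt n.$$

The matrices $M_m=V^{-1/2}Q_mV^{-1/2}$ are positive semidefinite, have trace $O(1/J)$, and have expected sum $I$. In Frobenius norm,
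$$\mathbb E\Big\|\sum_mM_m-I\Big\|^2\le\sum_m\mathbb E(\operatorname{tr}M_m)^2\lesssim1/J.$$
Thus $\sum_mQ_m\succeq V/2$ except with probability $O(1/J)$. On this event, Lemma 3(ii) gives $V(\hat\theta_{j+1}-\theta)\lesssim g^{\top}V^{-1}g$. The score $g$ has mean zero and covariance at most $V$. Since $\Theta$ is bounded,
$$\mathbb E\big[|\hat\theta_{j+1}-\theta|^2\mid\hat\theta_j\big]\lesssim\frac1{n\kappa(\hat\theta_j)^2+\sqrt n}. \tag{7}$$

In particular, $\mathbb E|\hat\theta_j-\theta|^2\lesssim2^{-j/2}$ for all $j$. Write $\kappa=\kappa(\theta)$. If $\kappa>0$, Markov's inequality yields
$$\mathbb P\big(\kappa(\hat\theta_j)\le\kappa/2\big)\lesssim\frac1{\kappa^2\sqrt n}. \tag{8}$$
Combining (7) and (8) gives $\mathbb E|\hat\theta_{j+1}-\theta|^2\lesssim(\sqrt n+n\kappa^2)^{-1}$.

The expected squared perturbation in epoch $j$ satisfies the same bound. This is immediate when $\kappa\le2n^{-1/4}$, and follows from (8) otherwise. Summing over loads and using (1) proves the upper bound.

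### B.2. Lower Bound

We use the van Trees inequality (Gill and Levit 1995). For a smooth compactly supported prior density $\ell$, a fixed direction $v$, a smooth function $\varphi$ and any estimator $\hat\varphi$,
$$\mathbb E(\hat\varphi-\varphi(\theta))^2\ge\frac{(\mathbb E\,\partial_v\varphi)^2}{\mathbb E\,I_v(\theta)+\int(\partial_v\ell)^2/\ell},$$
where $I_v$ is the Fisher information of the data in direction $v$.

Let $\Xi$ have a fixed smooth density with finite Fisher information and compact support in the interior of $\Theta$. For $\theta'\in\Theta$, put $k=k(\theta')=\kappa(\theta')+N^{-1/4}$. Let $\mu_{\theta'}$ be the law of $\theta'+\varepsilon_0k(\Xi-\theta')$, where $\varepsilon_0>0$ is a small constant. By convexity, this prior is supported in $\Theta$. Let $\bar R_n$ denote the policy's expected regret on the first $n$ loads under it.

Fix a lane $e_0$. Project $p^*(\theta')$ onto $U$ and add a constant, to obtain $w\in U$ with $w_{e_0}=p^*_{e_0}(\theta')$ and $|w-p^*(\theta')|\lesssim k$. Take $v=(-w,0,1,0)$. By (2), on lane $e_0$,
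$$\partial_vp^*_{e_0}=\frac{s-as(1-s)(p^*_{e_0}-w_{e_0})}{(p^*_{e_0})^{-2}+a^2s(1-s)+b^2t(1-t)}.$$
For small $\varepsilon_0$, this is bounded below by a positive constant on the support of $\mu_{\theta'}$.

By (1), the expected information in the first $n$ loads is at most
$$\sum_{m\le n}\mathbb E(p^m_{e_m}-w_{e_m})^2\lesssim\bar R_n+nk^2.$$
The prior information is $O(k^{-2})$. Treating $p^{n+1}_{e_0}$ as an estimator of $p^*_{e_0}$ gives
$$\bar R_{n+1}-\bar R_n\gtrsim\frac1{k^{-2}+\bar R_n+nk^2}.$$

Let $L=1+\log(Nk^4)\ge1$. Either $\bar R_N\ge k^{-2}L$, or summing the last inequality gives
$$\bar R_N\gtrsim k^{-2}\log\Big(1+\frac{Nk^4}{2L}\Big)\gtrsim k^{-2}L.$$
Splitting the sum defining $\Psi_N$ at $n=k^{-4}$ shows that $\Psi_N(\kappa(\theta'))\lesssim k^{-2}L$. Hence
$$\int R_N\,d\mu_{\theta'}\gtrsim\Psi_N(\kappa(\theta')). \tag{9}$$

It remains to integrate (9) over $\theta'$. Let $d=\dim\Theta$. If $\theta$ lies in the support of $\mu_{\theta'}$, then $|\theta-\theta'|\le\varepsilon_0k(\theta')\operatorname{diam}\Theta$. Since $\kappa$ is Lipschitz and $\varepsilon_0$ is small, $k(\theta)\asymp k(\theta')$. For fixed $\theta$, such points $\theta'$ occupy volume $O(k(\theta)^d)$, and each contributes density $O(k(\theta)^{-d})$. The measure $\int_\Theta\mu_{\theta'}\,d\theta'$ therefore has bounded density, which proves the lower bound. ∎

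## Appendix C. Proof of Proposition 2

### C.1. The Fourier Transform of One Lane

Let $\chi\ge0$ be smooth and compactly supported, with $\chi=1$ at every possible value of $z_e$. For $\xi\in\mathbb R$ and $\eta\in\mathbb R^2$, define
$$F(\xi,\eta)=\int_{\mathbb R^2}e^{i\xi\psi(z)+i\eta\cdot z}\chi(z)\,dz,\qquad\langle\xi\rangle=1+|\xi|.$$

**Lemma 4.** *Uniformly over the slopes in $\Theta$,*
$$\|F(\xi,\cdot)\|_2\lesssim1,\qquad\|F(\xi,\cdot)\|_\infty\lesssim\langle\xi\rangle^{-1/2},\qquad\|F(\xi,\cdot)\|_3^3\lesssim\langle\xi\rangle^{-1}.$$

*Proof.* Plancherel's theorem gives the first bound. Since $F$ is bounded, the other two hold for $|\xi|\le1$. Assume $|\xi|>1$.

By Lemma 1(ii), compactness and a partition of unity, we may work in rotated coordinates $(u,v)$ in which $|\psi_{uu}|$ is bounded below on a square containing the support of $\chi$ in its interior. Write $\eta=(-\xi w,\eta_2)$. One-dimensional stationary phase with parameters (Hörmander 1990, Section 7.7) gives
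$$\int e^{i\xi(\psi(u,v)-wu)}\chi\,du=|\xi|^{-1/2}e^{i\xi g(v,w)}m(v,w)+O\big(|\xi|^{-3/2}(1+|w|)^{-2}\big). \tag{10}$$
Here $g$ is the value of $\psi-wu$ at the point where $\psi_u=w$. The amplitude $m$ is a constant multiple of $\chi|\psi_{uu}|^{-1/2}$ at that point, and is smooth and compactly supported. Away from critical points, (10) follows by integration by parts.

Integrating (10) in $v$ proves the second bound. The error term contributes a function of $\eta$ with supremum $O(|\xi|^{-3/2})$. By Plancherel's theorem in $v$, its squared $L^2$ norm is $O(|\xi|^{-2})$. It is therefore negligible for the third bound.

For the main term, note that $g_{vv}=\det\nabla^2\psi/\psi_{uu}$. By Lemma 1(ii), this function has nonzero gradient wherever it vanishes. Within the image of the square, the set
$$\Omega_j=\{(v,w):2^{-j-1}<|g_{vv}|\le2^{-j}\}$$
thus has area $O(2^{-j})$. These sets are empty for $j$ below a fixed integer, and the set where $g_{vv}=0$ is null. Put
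$$B_j(w,\eta_2)=\int\mathbf 1_{\Omega_j}\,e^{i\xi g+i\eta_2v}\,m\,dv.$$

By o-minimality, each section of $\Omega_j$ at fixed $w$ is a union of boundedly many intervals. Van der Corput's lemma bounds an oscillatory integral over an interval by $O(\lambda^{-1/2})$ when the phase has second derivative at least $\lambda$ in absolute value and the amplitude and its variation are bounded (Stein 1993, Chapter VIII). Therefore $\|B_j\|_\infty\lesssim(|\xi|2^{-j})^{-1/2}$.

Plancherel's theorem gives $\|B_j\|_2^2\lesssim2^{-j}$, so $\|B_j\|_3^3\lesssim|\xi|^{-1/2}2^{-j/2}$. The triangle inequality now yields $\|\sum_jB_j\|_3^3\lesssim|\xi|^{-1/2}$. Since $d\eta=|\xi|\,dw\,d\eta_2$, the main term has cubed $L^3$ norm of order at most $|\xi|^{-3/2}\cdot|\xi|\cdot|\xi|^{-1/2}=|\xi|^{-1}$. ∎

By Hölder's inequality, Lemma 4 also gives
$$\|F(\xi,\cdot)\|_{8/3}^{8/3}\lesssim\langle\xi\rangle^{-2/3},\qquad\|F(\xi,\cdot)\|_{7/2}^{7/2}\lesssim\langle\xi\rangle^{-5/4}. \tag{11}$$

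### C.2. From One Lane to a Network

**Lemma 5.** *Let $H\subseteq E$ have cycle rank $k\ge1$. Let $q\ge2$ be rational, with $|S|\ge q\,c(S)$ for every $S\subseteq H$. Then*
$$\mathcal V(\varepsilon)\lesssim\sup_{a,b}\Big(\varepsilon\int_{|\xi|\le1/\varepsilon}\|F(\xi,\cdot)\|_q^q\,d\xi\Big)^k,$$
*where the supremum is over the slopes in $\Theta$.*

*Proof.* Let $U_H$, $Z_H$ and $\Pi_H$ be the objects of Section 3.1 for the subnetwork $H$. Then $|\Pi_H(\psi(z_e))_{e\in H}|\le\kappa$. Choose a nonnegative Schwartz function $\Phi$ on $Z_H$ that is at least one on the unit ball and has Fourier transform supported in the unit ball.

For fixed slopes, the volume of $\{\kappa\le\varepsilon\}$ is at most a constant times
$$\int_{U_H^2}\Phi\big(\varepsilon^{-1}\Pi_H(\psi(z_e))_e\big)\prod_{e\in H}\chi(z_e)\,dz\ \lesssim\ \varepsilon^k\int_{\substack{\xi\in Z_H\\|\xi|\le1/\varepsilon}}\int_{Z_H^2}\prod_{e\in H}|F(\xi_e,\eta_e)|\,d\eta\,d\xi. \tag{12}$$
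To obtain (12), apply Fourier inversion to $\Phi$. Then use the fact that the integral of a Schwartz function over a subspace is a constant times the integral of its Fourier transform over the orthogonal complement.

Edmonds (1965) proved that a matroid has $M$ disjoint bases if and only if every set whose deletion lowers the rank by $j$ has at least $Mj$ elements. Write $q=M/M'$. Apply this theorem to the coordinate functionals on $Z_H$, each repeated $M'$ times. Deleting a set of copies lowers the rank by $c(S)$, where $S$ is the set of lanes all of whose copies are deleted. Our hypothesis therefore gives sets $H_1,\dots,H_M\subseteq H$, each a system of linear coordinates on $Z_H$, with every lane in at most $M'$ of them.

Since $F$ is bounded,
$$\prod_{e\in H}|F(\xi_e,\eta_e)|\lesssim\prod_{j=1}^M\prod_{e\in H_j}|F(\xi_e,\eta_e)|^{1/M'}.$$
Apply Hölder's inequality to (12) with $M$ equal exponents. In the coordinates $H_j$, the $j$th integral is bounded by a product of $k$ copies of the integral in the statement. ∎

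### C.3. Upper Bounds

We need three facts about simple bipartite graphs, which follow by counting vertices. Cycle rank one requires at least four lanes. Rank two requires at least six, with equality only for $K_{2,3}$. Rank three requires at least eight, with equality only for $K_{2,4}$ and $K_{3,3}^-$, the graph $K_{3,3}$ with one lane removed.

If $c=0$, then $\kappa\equiv0$ and there is nothing to prove.

*(a) $c\in\{1,2\}$ and the core is not $K_{2,3}$.* Apply Lemma 5 to the core with $q=7/2$. By (11), $\mathcal V(\varepsilon)\lesssim\varepsilon^c$.

*(b) The network contains $K_{2,3}$.* A vector in the cycle space of $K_{2,3}$ is given by three numbers with sum zero, each appearing on two lanes with opposite signs. Write $F_j=|F(\xi_j,\eta_j)|$. The integrand in (12) is $(F_1F_2)(F_2F_3)(F_3F_1)$. Hölder's inequality in $\eta$ and Lemma 4 give
$$\mathcal V(\varepsilon)\lesssim\varepsilon^2\int_{\substack{\xi_1+\xi_2+\xi_3=0\\|\xi|\le1/\varepsilon}}\prod_{j=1}^3\langle\xi_j\rangle^{-2/3}\,d\xi\lesssim\varepsilon^2\log(1/\varepsilon).$$
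The last step uses polar coordinates, since $\prod_j|\xi_j|^{-2/3}$ has degree $-2$ and is integrable on the circle.

*(c) The network contains $K_{2,4}$.* Lemma 5 with $k=3$ and $q=8/3$ gives $\mathcal V(\varepsilon)\lesssim(\varepsilon\cdot\varepsilon^{-1/3})^3=\varepsilon^2$.

*(d) The network contains a bridgeless subgraph of rank three with at least nine lanes.* Its proper subsets have rank at most two, so Lemma 5 applies with $q=3$. Thus $\mathcal V(\varepsilon)\lesssim\varepsilon^3\log^3(1/\varepsilon)$.

*(e) The network contains $K_{3,3}^-$.* We first show that there is $\zeta_0>0$ such that, for $z$ and $h\ne0$ in bounded sets and for every real $t_0$,
$$\operatorname{area}\{z:|\delta_h\psi(z)-t_0|\le\varepsilon\}\lesssim(\varepsilon/|h|)^{\zeta_0}. \tag{13}$$
Write $h=\rho v$ with $|v|=1$. The functions $\rho^{-1}\delta_{\rho v}\psi$, extended by $\partial_v\psi$ at $\rho=0$, form an analytic family with a compact set of parameters, including the slopes. None is constant, since otherwise $\nabla\psi$ would take some value infinitely often.

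At every point, therefore, some directional derivative of positive order is nonzero. By compactness, finitely many orders and directions suffice, with a uniform lower bound. If $|\varphi^{(j)}|\ge1$ on an interval, then $\{|\varphi|\le u\}$ has length $O(u^{1/j})$ (see Carbery et al. 1999). Applying this along lines proves (13).

Now $K_{3,3}^-$ consists of a four-cycle, one extra destination joined to its two origins, and one extra origin joined to its two destinations. Let $h$ be the difference between the origin effects on the four-cycle, and $h'$ the difference between its destination effects. The parameters with $|h|,|h'|\le\varepsilon^{3/4}$ have volume $O(\varepsilon^3)$.

Suppose that $|h|>\varepsilon^{3/4}$; the other case is symmetric. Deleting the extra destination leaves $K_{2,3}$. By (b), the parameters of this subgraph must lie in a set of volume $O(\varepsilon^2\log(1/\varepsilon))$. The two deleted lanes have values $z$ and $z+h$, with $z$ free. The remaining cycle equation fixes $\delta_h\psi(z)$ to within $O(\varepsilon)$. By (13),
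$$\mathcal V(\varepsilon)\lesssim\varepsilon^3+\varepsilon^{2+\zeta_0/4}\log(1/\varepsilon).$$

*These cases cover the last row of Table 1.* Suppose that $c\ge3$ and neither (d) nor (e) applies. A bridgeless subgraph of rank three must then be $K_{2,4}$. Extend it to a maximal $K_{2,j}$ with the same two hubs.

If the core is larger, it contains either a cycle meeting this $K_{2,j}$ in at most one vertex, or a path of new lanes meeting it exactly at its two ends. In the first case, the cycle together with a copy of $K_{2,3}$ gives (d). In the second case, adjoin the path to a copy of $K_{2,3}$ containing its ends. A path of length one is impossible in a simple bipartite graph. A path of length two either contradicts maximality or gives (e). A longer path gives (d). Hence the core is $K_{2,j}$.

### C.4. Lower Bounds

For $c\in\{1,2\}$, Lemma 2 and the submersion theorem give $\mathcal V(\varepsilon)\gtrsim\varepsilon^c$.

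Suppose that the core is $K_{2,j}$. Draw the slopes and all vertex effects independently and uniformly from small balls of equal radius around an interior homogeneous market. The resulting distribution on $\Theta$ has bounded density.

Let $h\in\mathbb R^2$ be the difference between the hub effects. The other core vertices carry lane values $(z^m,z^m+h)$, for $1\le m\le j$. Then $\kappa$ is comparable to the range of the numbers $\delta_h\psi(z^m)$, each of which is $O(|h|)$. Taking $|h|$ at most a small multiple of $\varepsilon$ gives $\mathcal V(\varepsilon)\gtrsim\varepsilon^2$.

For $j=3$, condition on the slopes and hub effects, with $|h|\ge\varepsilon$. The three numbers are then independent and identically distributed. Their possible values are covered by $M=O(|h|/\varepsilon)$ disjoint intervals, each of length a small multiple of $\varepsilon$. By convexity, all three fall in the same interval with probability at least $M^{-2}$. For a small constant $h_0$, it follows that
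$$\mathcal V(\varepsilon)\gtrsim\int_{\varepsilon\le|h|\le h_0}\frac{\varepsilon^2}{|h|^2}\,dh\asymp\varepsilon^2\log(1/\varepsilon).\qquad∎$$

## Appendix D. Proof of Theorem 3

Constants in this appendix may also depend on $\theta$, $K$, $\tau$ and $n_0$. The definition of the knowledge gradient gives
$$0\le\nu_e(p)\le\Gamma_e:=\sum_kq_k\max r_e(\cdot\,;\theta_k)-\max\bar r_e. \tag{14}$$
Moreover, $\nu_e(p)=0$ when all candidates predict the same response probabilities at $p$.

*Step 1: candidates that fit an additive list do not recommend it.* We claim that there is $\eta>0$ with the following property. If $w\in U$ and $Q_w(\theta_k-\theta)\le\eta$ for all $k$, then every KG list $p$, for any probabilities $q_k$, satisfies $|p-w|\ge\eta$.

Otherwise, compactness and continuity give candidates, probabilities and a KG list $p\in U$ with $Q_p(\theta_k-\theta)=0$ for every $k$. Then $\nu_e(p_e)=0$. Since $\nu_e\ge0$, the bid $p_e$ maximizes $\bar r_e$. The belief is therefore either confounding or the point mass at $\theta$. In the latter case $\kappa(\theta)=0$. Both possibilities are excluded by hypothesis.

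*Step 2: concentration.* Let $n$ be a refitting time. Define $w^n$ and $J_n$ by applying Lemma 3(i) to $p^1,\dots,p^n$. For each candidate, let $\omega_m$ be the multiplicity of load $m$ in its sample, and let $g$ be its score at $\theta$. Let $X_n$ be the maximum over candidates of
$$|g|+\Big\|\sum_{m\le n}\omega_mQ_{e_m,p^m_{e_m}}-\sum_{m\le n}\sum_e\pi_eQ_{e,p^m_e}\Big\|.$$

With unit weights, the quantities inside the norms are martingales with bounded increments. Given the data, each bootstrap sum consists of $n$ independent bounded terms and has the unweighted sum as its mean. Hence $\mathbb EX_n^2\lesssim n$. Lemma 3 and the boundedness of $\Theta$ give, for every candidate,
$$nQ_{w^n}(\theta_k-\theta)\lesssim X_n,\qquad J_n|\theta_k-\theta|\lesssim X_n. \tag{15}$$

*Step 3: information grows linearly.* By (15) and Markov's inequality, Step 1 applies to $w^n$ except with probability $O(1/n)$. When it applies, $|p^m-w^n|\ge\eta$ for $n<m\le2n$. Put $u=|w^{2n}-w^n|$. The first $n$ lists contribute at least $nu^2$ to $J_{2n}$. The next $n$ contribute at least $n(\eta-u)_+^2$. Thus $J_{2n}\ge n\eta^2/2$.

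Let $\rho=\max_k|\theta_k-\theta|$ for the candidates fitted at time $2n$. Applying (15) at that time yields $\mathbb E\rho^2\lesssim1/n$.

*Step 4: regret.* Evaluating $\bar r_e$ at $p_e^*(\theta)$ and using (1) shows that $\Gamma_e\lesssim\rho^2$. By (14), a KG bid satisfies $\bar r_e(p_e)\ge\max\bar r_e-\tau\Gamma_e$. Consequently,
$$\sum_kq_k\big(p_e-p_e^*(\theta_k)\big)^2\lesssim(1+\tau)\Gamma_e\lesssim\rho^2.$$
Since $p^*$ is Lipschitz, $(p_e-p_e^*(\theta))^2\lesssim\rho^2$. The expected regret on loads $2n+1,\dots,4n$ is therefore bounded by a constant. There are $O(\log N)$ such intervals, which proves the first assertion. The second follows from Theorem 2(a). ∎
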